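# Sharp Convergence Rates in Every Dimension for a Safeguarded Three-Term Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong and Han proposed a three-term conjugate gradient method with Wolfe steps and a fixed positive restart threshold. Their convergence theorem asserts $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. The method can produce an ascent direction, so we add a descent test. For the safeguarded method, under the same assumptions, we determine the possible rates of convergence in every dimension $n$. The quantities $\mu_k=\min_{j\le k}\|g_j\|$ satisfy $\sum\mu_k<\infty$ if $n=1$, $\sum\mu_k^2\log^2k<\infty$ if $n=2$, and $\sum\mu_k^2<\infty$ if $n\ge3$. Conversely, every positive nonincreasing sequence with the corresponding property is, up to a constant factor, a lower bound for the gradient norms of some run. With all other parameters fixed, the worst-case number of iterations needed to reach $\|g_k\|<\varepsilon$ has exact order $\varepsilon^{-1}$, $\varepsilon^{-2}/\log^2(1/\varepsilon)$ and $\varepsilon^{-2}$, respectively, as $\varepsilon\to0$. The conclusion $\liminf\|g_k\|=0$ holds without Lipschitz continuity.

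**Key words:** *three-term conjugate gradient method, Wolfe conditions, restart, worst-case complexity, bounded level set*

**Mathematics Subject Classification:** *65K05, 90C26, 90C60*

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. A conjugate gradient (CG) method starts from $x_1$ with $d_1=-g_1$ and sets
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k .\tag{1.2}$$
We write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The steplength $\alpha_k>0$ satisfies the Wolfe conditions
$$f_{k+1}-f_k\le\rho\alpha_kg_k^Td_k,\tag{1.3}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.4}$$
where $0<\rho<\sigma<1$. Most analyses also use the sufficient descent condition
$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for some } c>0.\tag{1.5}$$

Many CG methods descend from the Hestenes–Stiefel (HS) formula [13]. Gilbert and Nocedal [10] proved the convergence of its nonnegative truncation under (1.5). Their argument was adapted by Dai and Liao [8], Hager and Zhang [12], and Dai and Kou [7]. Dong and Han [9] combined the direction of [7] with a three-term direction of Babaie-Kafaki and Ghanbari [2] to obtain the AMDL method. Their main result [9, Theorem 3.4] asserts that $\liminf\|g_k\|=0$ if the level set is bounded and $g$ is Lipschitz continuous near it. It gives no rate.

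Two lines of earlier work bear on the rate.

- Bounds of $O(\varepsilon^{-2})$ iterations for reaching $\|g_k\|<\varepsilon$ are known for CG methods with suitably designed restarts or safeguards [6, 14, 16, 17]. Gratton, Sim and Toint [11] refined bounds of this kind to $o(\varepsilon^{-2})$ for steepest descent.
- Cartis, Gould and Toint [5] showed that the exponent 2 is sharp for steepest descent, even in one variable. Their iterates go to infinity, so the example does not apply to bounded level sets. On bounded domains of fixed dimension, specially designed algorithms have smaller exponents [4, 18].

We find the best possible rate for the AMDL method under the hypotheses of [9]. A descent test has to be added to the method, because the descent lemma of [9] is not correct as stated. The test changes no run on which the conclusion of that lemma holds.

For a positive nonincreasing sequence $\{r_k\}$ and for $t\ge2$, define a condition $(S_n)$ and a function $\varphi_n$ as follows.

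| dimension | condition $(S_n)$ | $\varphi_n(t)$ |
|---|---|---|
| $n=1$ | $\sum r_k<\infty$ | $t$ |
| $n=2$ | $\sum r_k^2\log^2k<\infty$ | $t^2/\log^2t$ |
| $n\ge3$ | $\sum r_k^2<\infty$ | $t^2$ |

Fix the parameters of the method, including its positive restart threshold. We prove that some problem satisfying the hypotheses of [9] has a run with $\inf_k\|g_k\|/r_k>0$ if and only if $(S_n)$ holds (Theorems 3.6 and 5.2). We also prove that the worst-case iteration count has exact order $\varphi_n(1/\varepsilon)$ as $\varepsilon\to0$, for given bounds on the Lipschitz constant and on the diameter of the level set (Theorems 3.7 and 5.3). Here the worst case ranges over all Wolfe steplengths. Thus the usual order $\varepsilon^{-2}$ improves in dimensions one and two, and in no other.

The proof has two parts. First, the restart test of [9] forces restarts at bounded intervals, although it does not involve $\|d_k\|$. This step uses the normalized directions of [10]. Second, the restart points obey a separation inequality, which turns the question into a packing problem. The plane is the borderline case, as it is in Sard's theorem for functions with Lipschitz gradient [3]. Counting nearly critical values goes back to Yomdin [21], and our examples are in the spirit of Whitney's function [20].

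The paper is organized as follows. Section 2 states the algorithm, and Section 3 proves the upper bounds. Section 4 treats variants. Section 5 constructs the matching examples, and Section 6 concludes.

## 2 The Safeguarded AMDL Algorithm

Write $a^+=\max\{a,0\}$. If $d_k$ is a descent direction, then (1.4) gives $d_k^Ty_k>0$, and
$$\theta_{k+1}=\frac{(g_{k+1}^Td_k)^+}{d_k^Ty_k}\in[0,1).\tag{2.1}$$
The other parameters of [9] are
$$\beta^{HS}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \tau_{k+1}=\Big(1-\frac{s_k^Ty_k}{\|y_k\|^2}\Big)\theta_{k+1},\qquad \eta_{k+1}=\frac{-1}{\|d_k\|\min\{\eta,\|g_{k+1}\|\}},$$
$$\beta^{DK}_{k+1}=\beta^{HS}_{k+1}-\frac{\|y_k\|^2}{d_k^Ty_k}\theta_{k+1},\qquad \beta^{MDL}_{k+1}=\beta^{HS}_{k+1}-\Big(1-\frac{\|y_k\|^2}{s_k^Ty_k}\Big)\alpha_k\theta_{k+1}.$$
The candidate direction is given by the first applicable line of
$$\hat d_{k+1}=\begin{cases}
-g_{k+1}+\beta^{HS}_{k+1}d_k,& g_{k+1}^Td_k\le0,\\
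-g_{k+1}+\eta_{k+1}d_k,&\min\{\beta^{DK}_{k+1},\beta^{MDL}_{k+1}\}\le\eta_{k+1},\\
-g_{k+1}+\beta^{DK}_{k+1}d_k+\tau_{k+1}y_k,& s_k^Ty_k/\|y_k\|^2\ge\|g_{k+1}\|^2/\varepsilon_0^2,\\
-g_{k+1}+\beta^{MDL}_{k+1}d_k-\theta_{k+1}y_k,&\text{otherwise.}
\end{cases}\tag{2.2}$$

**Algorithm 2.1.**

**Step 1.** Choose $\varepsilon_0,\varepsilon_1,\eta>0$, $0<c\le3/4$, $0<\rho<\sigma<1$, and $x_1$ with $g_1\ne0$. Set $d_1=-g_1$ and $k=1$.

**Step 2.** Take any $\alpha_k>0$ satisfying (1.3) and (1.4), and compute $x_{k+1}$ by (1.2).

**Step 3.** If $g_{k+1}=0$, stop.

**Step 4.** If $g_{k+1}^Ty_k\le\varepsilon_1$, set $d_{k+1}=-g_{k+1}$ and go to Step 6.

**Step 5.** If $g_{k+1}^T\hat d_{k+1}\le-c\|g_{k+1}\|^2$, set $d_{k+1}=\hat d_{k+1}$. Otherwise set $d_{k+1}=-g_{k+1}$.

**Step 6.** Increase $k$ by one and go to Step 2.

Every direction satisfies (1.5). We call $k$ a *restart index* if $d_k=-g_k$, and a *CG index* otherwise.

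**Remark 2.2.** In [9], $\varepsilon_0$ is also the stopping tolerance. We separate the two roles in order to study infinite runs. None of our constants depends on $\varepsilon_0$, so the iteration bounds cover the choice $\varepsilon_0=\varepsilon$.

**Remark 2.3.** The only other change is the test in Step 5. According to [9, Lemma 2.6] it is always passed, but this is not so. Let $\varepsilon_0,\varepsilon_1\le1/2$, $x_1=0\in\mathbb R^2$, $\alpha_1=1$, $\alpha_2=1/8$, and
$$g_1=(-1,0),\quad g_2=(0,1),\quad g_3=(\tfrac12,-\tfrac12),\qquad (f_1,f_2,f_3)=(0,-1,-2).$$
Then $d_2=(1,-1)$, and both steps satisfy (1.3) and (1.4). A smooth coercive function with these data is obtained by modifying $\|x\|^2$ near the three iterates. We find
$$\theta_3=\tfrac12,\quad\beta_3^{DK}=-\tfrac18,\quad\beta_3^{MDL}=\tfrac{17}{16},\quad\eta_3\le-1,\quad s_2^Ty_2/\|y_2\|^2=\tfrac1{10}.$$
The last line of (2.2) applies and gives $\hat d_3=(5/16,3/16)$. Hence $g_3^T\hat d_3=1/16>0$.

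## 3 Convergence Analysis

The following are the hypotheses of [9].

**Assumption 3.1.** (A1) The level set $\Omega=\{x:f(x)\le f(x_1)\}$ is bounded. (A2) The gradient is Lipschitz continuous on a neighborhood of $\Omega$.

Under (A1), $\Omega$ is compact, Wolfe steplengths exist, and all iterates lie in $\Omega$. Fix numbers
$$D\ge\operatorname{diam}\Omega,\qquad\gamma\ge\max_\Omega\|g\|,\qquad\Delta\ge f_1-\min f .$$
By uniform continuity there is $\delta>0$ such that
$$x,x'\in\Omega,\ \|x-x'\|<\delta\quad\Longrightarrow\quad\|g(x)-g(x')\|\le\varepsilon_1/\gamma .$$
If $k$ is a CG index, then $g_k^Ty_{k-1}>\varepsilon_1$, and therefore
$$\|s_{k-1}\|\ge\delta,\qquad\|g_k\|\ge\gamma_0:=\varepsilon_1/(2\gamma).\tag{3.1}$$

If (A2) also holds, there is $L>0$ such that, for all $x,x'\in\Omega$,
$$\|g(x)-g(x')\|\le L\|x-x'\|,\qquad|f(x')-f(x)-g(x)^T(x'-x)|\le\tfrac L2\|x-x'\|^2.\tag{3.2}$$
For nearby points, the second inequality follows by integration along the segment. For the remaining pairs it holds after enlarging $L$, since $f$ and $g$ are bounded on $\Omega$.

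We first show that a long sequence of CG indices costs a fixed decrease of $f$.

**Lemma 3.2.** *Suppose that (A1) holds, and put*
$$m=\Big\lfloor\frac{2D}\delta\Big\rfloor+1,\qquad M=3\gamma+D+\frac1{\min\{\eta,\gamma_0\}},\qquad\zeta=\frac{\rho c\delta\gamma_0^2}{2M}.$$
*If $i+1,\dots,i+m$ are CG indices, then $f_i-f_{i+m}>\zeta$.*

*Proof.* Let $k$ be a CG index. In every line of (2.2), the coefficient of $d_{k-1}$ is at least $\eta_k$, and $|\eta_k|\|d_{k-1}\|\le1/\min\{\eta,\gamma_0\}$ by (3.1). By (2.1), the term containing $y_{k-1}$ has norm at most $\|y_{k-1}\|+\|s_{k-1}\|\le2\gamma+D$. Separating the positive part of the coefficient of $d_{k-1}$, we obtain
$$d_k=p_k+b_kd_{k-1},\qquad b_k\ge0,\qquad\|p_k\|\le M.\tag{3.3}$$
Put $u_k=d_k/\|d_k\|$. Then $u_k=p_k/\|d_k\|+b_k'u_{k-1}$ with $b_k'\ge0$. Since $u_k$ and $u_{k-1}$ are unit vectors, $|1-b_k'|\le M/\|d_k\|$. Hence $\|u_k-u_{k-1}\|\le2M/\|d_k\|$.

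For $i<k<i+m$, both $k$ and $k+1$ are CG indices. By (1.3), (1.5) and (3.1),
$$f_k-f_{k+1}\ge\rho c\,\frac{\|s_k\|\|g_k\|^2}{\|d_k\|}\ge\frac{\rho c\delta\gamma_0^2}{\|d_k\|}\ge\zeta\|u_k-u_{k-1}\|.$$
Suppose that $f_i-f_{i+m}\le\zeta$. Summation gives $\|u_k-u_i\|\le1$, that is, $u_i^Tu_k\ge1/2$, for $i\le k<i+m$. Consequently
$$D\ge u_i^T(x_{i+m}-x_i)=\sum_{k=i}^{i+m-1}\|s_k\|\,u_i^Tu_k\ge\frac{m\delta}2>D,$$
a contradiction. □

Let $1=k_1<k_2<\cdots$ be the restart indices. At a restart index $k$, the Wolfe conditions give
$$\|y_k\|\ge(1-\sigma)\|g_k\|,\qquad f_k-f_{k+1}\ge\rho\|g_k\|\|s_k\|.\tag{3.4}$$

**Lemma 3.3.** *Suppose that Assumption 3.1 holds, and put $\kappa=\rho(1-\sigma)$. For $i<j$,*
$$\|x_{k_i}-x_{k_j}\|^2\ge\Big(\frac\kappa{2L}\Big)^2\sum_{l=i}^{j-1}\|g_{k_l}\|^2.\tag{3.5}$$

*Proof.* Let $S$ be the sum in (3.5), and let $w=L\|x_{k_i}-x_{k_j}\|$. By (3.2) and (3.4), a restart step decreases $f$ by at least $\kappa\|g_k\|^2/L$. The other steps also decrease $f$. Using (3.2) and $\|g_{k_i}\|\le\sqrt S$, we get
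$$\kappa S\le L(f_{k_i}-f_{k_j})\le\sqrt S\,w+w^2/2 .$$
If $w<\kappa\sqrt S/2$, the right side is less than $\kappa S/2+\kappa^2S/8<\kappa S$, which is impossible. □

Call a finite sequence $z_1,\dots,z_P$ *spread* if $\|z_i-z_j\|^2\ge|i-j|$ for all $i,j$. The next lemma is the source of the logarithm in dimension two.

**Lemma 3.4.** *If $z_1,\dots,z_{4^J}$ is a spread sequence in $\mathbb R^2$, then the union of the open discs $B(z_i,2^J)$ has area at least $b^2(J+1)^24^J$, where $b=1/1344$.*

*Proof.* Let $4^Ja_J$ be the infimum of this area over all spread sequences of length $4^J$. Then $a_0=\pi$. We claim that
$$\sum_{j=0}^{J-1}\sqrt{a_j}\le336\,a_J\qquad(J\ge1).\tag{3.6}$$
The lemma follows by induction. Indeed, if $\sqrt{a_j}\ge b(j+1)$ for $j<J$, then $336a_J\ge bJ(J+1)/2\ge b(J+1)^2/4$.

*Phase 1 (interpolating the index).* Fix a spread sequence of length $4^J$, and define
$$w(x)=\min_i\|x-z_i\|,\qquad\Phi(x)=\min_i\big(i+2\|x-z_i\|^2\big).$$
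For all $i,l$ we have $l-i\le\|z_i-z_l\|^2\le2\|x-z_i\|^2+2\|x-z_l\|^2$. Therefore
$$|\Phi(x)-l|\le2\|x-z_l\|^2\quad\text{for every }l.\tag{3.7}$$
Now let $i$ attain the minimum in $\Phi(x)$, let $l$ attain the minimum in $w(x)$, and put $v=\|x-z_i\|$. Then
$$2(v^2-w^2)\le l-i\le(v+w)^2,$$
so $v\le3w$. The function $\Phi$ is locally Lipschitz, and $\nabla\Phi(x)=4(x-z_i)$ outside finitely many lines. Thus
$$\|\nabla\Phi\|\le12w\quad\text{almost everywhere.}\tag{3.8}$$

*Phase 2 (one scale).* Fix $0\le j<J$ and put $t=2^j$. For $q=1,\dots,4^{J-j}$, let $I_q=[(q-1)t^2,qt^2]$, and let $V_q$ be the union of the discs $B(z_i,t)$ with $(q-1)t^2<i\le qt^2$. These centers form a spread sequence of length $4^j$, so $V_q$ has area at least $a_jt^2$. Define
$$h_q=\Big(\min\Big\{1,\ 2-\frac wt,\ 3-\frac{\operatorname{dist}(\Phi,I_q)}{t^2}\Big\}\Big)^+.$$
This function is Lipschitz with compact support, and it equals 1 on $V_q$ by (3.7).

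Where $0<h_q=2-w/t<1$, we have $w>t$ and hence $1/t\le w/t^2$. Together with (3.8), this gives $\|\nabla h_q\|\le12w/t^2$ almost everywhere. Moreover, $\nabla h_q=0$ almost everywhere on $\{h_q=0\}$. If $h_q(x)>0$, then $w(x)<2t$ and $\operatorname{dist}(\Phi(x),I_q)<3t^2$. For a given $x$, the last inequality holds for at most seven values of $q$.

Apply the planar Sobolev inequality $\|h\|_{L^2}\le\|\nabla h\|_{L^1}$ to each $h_q$ and add the results:
$$4^{J-j}\,t\sqrt{a_j}\le\sum_q\|\nabla h_q\|_{L^1}\le\frac{84}{t^2}\int_{\{w<2t\}}w\,dx .$$
Equivalently,
$$4^J\sqrt{a_j}\le84\int_{\{w<2^{j+1}\}}\frac{w}{2^j}\,dx.\tag{3.9}$$

*Phase 3 (summing the scales).* For fixed $x$, the sum of $w(x)/2^j$ over all $j$ with $2^{j+1}>w(x)$ is at most 4. Summing (3.9) over $j<J$ therefore gives
$$4^J\sum_{j<J}\sqrt{a_j}\le336\operatorname{area}\{w<2^J\}.$$
Taking the infimum over spread sequences proves (3.6). □

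For $P\ge2$, put $\psi_1(P)=P$, $\psi_2(P)=\sqrt P\log P$, and $\psi_n(P)=\sqrt P$ for $n\ge3$.

**Lemma 3.5.** *(i) There is an absolute constant $b_0>0$ such that every spread sequence of length $P\ge2$ in $\mathbb R^n$ has diameter at least $b_0\psi_n(P)$.*

*(ii) Let $\{r_l\}$ be positive and nonincreasing. If a bounded infinite sequence in $\mathbb R^n$ satisfies*
$$\|z_i-z_j\|^2\ge\sum_{l=i}^{j-1}r_l^2\qquad(i<j),\tag{3.10}$$
*then $\{r_l\}$ satisfies $(S_n)$.*

*Proof.* (i) The diameter $R$ is always at least $\sqrt{P-1}$. If $n=1$, it is at least $P-1$, since the points are at mutual distance at least 1. Let $n=2$ and $P\ge4$, and put $J=\lfloor\log_4P\rfloor$. Then $2^J\le2R$, so the discs in Lemma 3.4 lie in one disc of radius $3R$. Hence $9\pi R^2\ge b^2(J+1)^24^J$, which gives the assertion.

(ii) For $n\ge3$, take $i=1$ and let $j\to\infty$. For $n=1$, the open intervals of length $r_i$ centered at $z_i$ are disjoint and lie in a bounded set.

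Let $n=2$. For $J\ge0$, call $\{z_i:4^J\le i<2\cdot4^J\}$ the $J$th group, and put
$$\lambda_J=r_{4^{J+1}}/4,\qquad R_J=2^J\lambda_J .$$
After division by $\lambda_J$, the $J$th group is spread. By Lemma 3.4, its open $R_J$-neighborhood has area at least $b^2(J+1)^24^J\lambda_J^2$.

Let $z_i$ and $z_j$ belong to groups $J<J'$. The sum in (3.10) contains all indices in $[2\cdot4^J,4^{J+1})$ and all indices in $[2\cdot4^{J'-1},4^{J'})$. Hence
$$\|z_i-z_j\|^2\ge\max\{32R_J^2,\,8R_{J'}^2\}.$$
It follows that the radii $R_J$ are bounded and that the neighborhoods are disjoint. Their total area is therefore finite:
$$\sum_J(J+1)^24^Jr_{4^{J+1}}^2<\infty .$$
Since $\{r_l\}$ is nonincreasing, this implies $(S_2)$. □

We can now prove the main result.

**Theorem 3.6.** *Suppose that (A1) holds and that Algorithm 2.1 generates an infinite sequence.*

*(i) There is $N$ such that any $N$ consecutive indices contain a restart index, and $g_k\to0$ along the restart indices. In particular, $\liminf\|g_k\|=0$.*

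*(ii) If (A2) also holds, then $\mu_k=\min_{j\le k}\|g_j\|$ satisfies $(S_n)$. In particular,*
$$\mu_k=o(k^{-1})\ \ (n=1),\qquad\mu_k=o\Big(\frac1{\sqrt k\,\log k}\Big)\ \ (n=2),\qquad\mu_k=o(k^{-1/2})\ \ (n\ge3).$$

*Proof.* (i) By Lemma 3.2 we may take $N=m(\lfloor\Delta/\zeta\rfloor+1)$. Fix $\varepsilon>0$. At restart indices with $\|g_k\|\ge\varepsilon$, the first inequality in (3.4) and the uniform continuity of $g$ on $\Omega$ bound $\|s_k\|$ away from zero. The second inequality then bounds $f_k-f_{k+1}$ away from zero. Hence there are only finitely many such indices.

(ii) By (i), $k_l\le Nl$, so $\|g_{k_l}\|\ge\mu_{Nl}$. By Lemma 3.3, the points $z_l=x_{k_l}$ satisfy (3.10) with $r_l=\kappa\mu_{Nl}/(2L)$. Lemma 3.5(ii) gives $(S_n)$ for $\{\mu_{Nl}\}_l$, and monotonicity gives it for $\{\mu_k\}$. The three estimates follow because the part of the series between $k/2$ and $k$ tends to zero. □

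Convergence without a Lipschitz gradient was obtained earlier for a different CG formula in [15].

For a uniform bound, let $\mathcal F_n(L,D)$ be the class of pairs $(f,x_1)$ such that $g$ is $L$-Lipschitz on $\mathbb R^n$ and $\operatorname{diam}\Omega\le D$.

**Theorem 3.7.** *Let $(f,x_1)\in\mathcal F_n(L,D)$ and $0<\varepsilon\le LD/2$. If a run of Algorithm 2.1 has $\|g_k\|\ge\varepsilon$ for $k=1,\dots,K$, then*
$$K\le C\,\varphi_n(LD/\varepsilon)+C'/\varepsilon.\tag{3.11}$$
*Here $C$ depends only on $\rho,\sigma$, and $C'$ depends only on $L,D,\rho,c,\eta,\varepsilon_1$.*

*Proof.* The set $\Omega$ contains a global minimizer. We may therefore take $\gamma=LD$, $\Delta=LD^2/2$ and $\delta=\varepsilon_1/(L\gamma)$, and (3.2) holds with the given $L$. Put $t=LD/\varepsilon$.

Let $P$ be the number of restart indices in $\{1,\dots,K\}$. By Lemma 3.3, the corresponding iterates become spread after multiplication by $2L/(\kappa\varepsilon)$. If $P\ge2$, Lemma 3.5(i) gives $\psi_n(P)\le2t/(\kappa b_0)$. Hence $P\le C\varphi_n(t)$. For $n=2$, this follows by considering separately $P\le t$ and $\log P>\log t$.

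Divide the CG indices in $\{1,\dots,K\}$ into maximal strings of consecutive indices. Each string is preceded by a restart index $i$, for which $f_i-f_{i+1}\ge\rho\varepsilon\delta$ by (3.1) and (3.4). So there are at most $\Delta/(\rho\varepsilon\delta)$ strings. Cut each string into groups of $m$ indices and a shorter remainder. By Lemma 3.2, there are at most $\Delta/\zeta$ complete groups in all. The number of CG indices is thus at most
$$m\Big(\frac\Delta\zeta+\frac\Delta{\rho\delta\varepsilon}\Big)\le\frac{m\Delta}{\varepsilon}\Big(\frac{LD}\zeta+\frac1{\rho\delta}\Big).\qquad\Box$$

For $n\ge2$, the second term of (3.11) has lower order as $\varepsilon\to0$. The leading term does not depend on $\varepsilon_1$, $\eta$ or $c$.

## 4 Variants of the AMDL Method

Formula (2.2) entered Section 3 only through (3.3), and no upper bound on $b_k$ was used. The same proofs therefore give the following result.

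**Theorem 4.1.** *In Algorithm 2.1, replace (2.2) by any rule for which (3.3) holds at all CG indices with some constant $M$. Then Theorems 3.6 and 3.7 remain valid, with $C'$ depending also on $M$.*

The theorem covers the following methods, in each case with Steps 4 and 5 retained.

- The computations in [9] replace $\eta_{k+1}$ by the truncation $\eta\,g_k^Td_k/\|d_k\|^2$ of [7]. Its contribution to $\|p_{k+1}\|$ is at most $\eta\gamma$.
- Algorithm 4.1 of [9] omits the positive part in (2.1), changes the rule for selecting a direction, and uses the strong Wolfe condition
$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{4.1}$$
Then $|\theta_{k+1}|\le\sigma/(1-\sigma)$, and the coefficient of $d_k$ is still at least $\eta_{k+1}$. Hence (3.3) holds.
- Any candidate $-g_{k+1}+\beta_{k+1}d_k$ with $\beta_{k+1}\ge0$ satisfies (3.3) with $M=\gamma$. The choice $\beta_{k+1}=0$ is steepest descent.

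The examples of the next section use restart steps only. They therefore apply to all these methods, provided that $n\ge2$ when (4.1) is imposed. For $n=1$, condition (4.1) gives $|g_{k+1}|\le\sigma|g_k|$.

## 5 Worst-Case Examples

We use two published results.

**Wells' extension theorem** [19]. Let $E\subset\mathbb R^n$ and $\Lambda>0$. Suppose that $F:E\to\mathbb R$ and $G:E\to\mathbb R^n$ satisfy, for all $x,x'\in E$,
$$F(x')-F(x)\le\tfrac12\big(G(x)+G(x')\big)^T(x'-x)+\tfrac\Lambda4\|x'-x\|^2-\tfrac1{4\Lambda}\|G(x')-G(x)\|^2.\tag{5.1}$$
Then some function on $\mathbb R^n$ with $\Lambda$-Lipschitz gradient has values $F$ and gradients $G$ on $E$. The set $E$ need not be closed, since such data extend continuously to its closure.

**Assouad's curve** [1, Section 4]. There are a map $\Gamma:[0,1]\to\mathbb R^3$ and a constant $A\ge1$ such that
$$|t-t'|^{1/2}\le\|\Gamma(t)-\Gamma(t')\|\le A|t-t'|^{1/2}\qquad(t,t'\in[0,1]).\tag{5.2}$$

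Call a finite or infinite sequence of distinct points $z_k$, with positive nonincreasing weights $r_k$, a *chain* if
$$\sum_{k=i}^{j-1}r_k\|z_{k+1}-z_k\|\le\|z_i-z_j\|^2\qquad(i<j).\tag{5.3}$$
Multiplying the points and the weights by the same positive factor preserves (5.3). Applying (5.3) first with $j=i+1$ and then with general $j$, we see that
$$\|z_i-z_j\|\ge r_i\qquad(i<j).\tag{5.4}$$

**Lemma 5.1.** *Given a chain in $\mathbb R^n$ with at least two points and diameter at most $R$, there are $(f,x_1)\in\mathcal F_n(450,8R)$ and a steepest descent sequence with Wolfe steps such that*
$$x_{2k-1}=z_k,\qquad\|g_{2k-1}\|=\sigma r_k,\qquad\|g_{2k}\|=r_k$$
*whenever $z_k$ has a successor. If $n\ge2$, the steps also satisfy (4.1).*

*Proof.* Put $x_{2k-1}=z_k$. If $z_k$ has a successor, choose $x_{2k}$ at distance $r_k/4$ from $z_k$ as follows. If $n\ge2$, take it on a circle with diameter $[z_k,z_{k+1}]$, so that the path turns through a right angle at $x_{2k}$. This is possible by (5.4). If $n=1$, take it on the side of $z_k$ opposite to $z_{k+1}$.

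With $s_j=x_{j+1}-x_j$, $\omega_{2k-1}=\sigma r_k$ and $\omega_{2k}=r_k$, prescribe
$$G_j=-\omega_js_j/\|s_j\|,\qquad F_1=0,\qquad F_{j+1}=F_j-\omega_j\|s_j\|.$$
At the last point of a finite chain, put $G=0$.

Each $s_j$ is a positive multiple of $-G_j$, and (1.3) holds because $\rho<1$. For even $j$ we have $\|G_{j+1}\|\le\sigma\|G_j\|$, which gives (4.1). For odd $j$, the product $G_{j+1}^Ts_j$ is zero if $n\ge2$ and positive if $n=1$. So the line search conditions hold as stated.

We next extend the data. Let $a<a'$, put $i=\lceil a/2\rceil$ and $j=\lceil a'/2\rceil$, and let $v=\|x_a-x_{a'}\|$. If $i=j$, then $v=r_i/4$ and $F_a-F_{a'}\le r_i^2/4$. If $i<j$, then (5.4) gives $v\ge\|z_i-z_j\|/2\ge r_i/2$. The two steps from $z_k$ to $z_{k+1}$ have total length at most $\frac32\|z_{k+1}-z_k\|$. By (5.3) and (5.4),
$$F_a-F_{a'}\le\tfrac32\|z_i-z_j\|^2+r_j^2/4\le2\|z_i-z_j\|^2 .$$
In both cases,
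$$\|G_a\|\le4v,\qquad\|G_{a'}\|\le4v,\qquad|F_a-F_{a'}|\le8v^2 .$$
Since $8+4+64/200\le50/4$, condition (5.1) holds with $\Lambda=50$. Let $\tilde f$ be the resulting extension, and set
$$f(x)=\tilde f(x)+200\big((\|x-z_1\|-2R)^+\big)^2 .$$
The added term vanishes near every $x_j$, and its gradient is $400$-Lipschitz. If $v=\|x-z_1\|\ge4R$, then $f(x)\ge-Rv-25v^2+50v^2>0=f(x_1)$. Hence $\operatorname{diam}\Omega\le8R$. □

Multiplying $f$ by a positive constant preserves the iterates and the Wolfe conditions, after rescaling the steplengths. If all gradient norms are then at most $\sqrt{\varepsilon_1/2}$, Step 4 restarts at every iteration, and the sequence is a run of Algorithm 2.1.

In the plane we use the following ordered sets $Z_J$. Let $Z_0=\{0\}$ and $e_J=J2^{J-1}$. Let $Z_{J+1}$ consist of the four translates of $Z_J$ by the vectors in $\{0,e_J+2^J\}^2$, listed one after another. Then $Z_J$ has $4^J$ points and lies in $[0,e_J]^2$, and the four translates are at mutual distance at least $2^J$.

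The length $\ell_J$ of the polygonal path through $Z_J$ satisfies $\ell_{J+1}\le4\ell_J+3\sqrt2\,e_{J+1}$. Therefore
$$\ell_J\le4^J\cdot3\sqrt2\sum_{l\ge1}l\,2^{-l-1}\le5\cdot4^J.\tag{5.5}$$
Any two points $z,z'$ of $Z_J$ lie, for some $l$, in the same copy of $Z_{l+1}$ but in different copies of $Z_l$. The path between them thus has length at most
$$5\cdot4^{l+1}\le20\|z-z'\|^2.\tag{5.6}$$

**Theorem 5.2.** *Fix $n$ and the parameters of Algorithm 2.1. For a positive nonincreasing sequence $\{r_k\}$, the following are equivalent.*

*(a) There are a problem on $\mathbb R^n$ satisfying Assumption 3.1 and an infinite run with $\inf_k\|g_k\|/r_k>0$.*

*(b) The sequence satisfies $(S_n)$.*

*Proof.* If $\|g_k\|\ge\lambda r_k$ for all $k$, then $\mu_k\ge\lambda r_k$. So (a) implies (b) by Theorem 3.6.

Assume (b). By Lemma 5.1 and the scaling remark after it, and since $r_{\lceil k/2\rceil}\ge r_k$, it suffices to find a bounded infinite chain whose $k$th weight is at least a fixed positive multiple of $r_k$.

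*Case (i): $n=1$.* The points $z_k=\sum_{l<k}r_l$ with weights $r_k$ form such a chain.

*Case (ii): $n\ge3$.* Let $S=\sum r_l^2$, and put
$$z_k=\sqrt S\,\Gamma\Big(S^{-1}\sum_{l<k}r_l^2\Big)\in\mathbb R^3\subset\mathbb R^n .$$
By (5.2), $\|z_{k+1}-z_k\|\le Ar_k$ and $\|z_i-z_j\|^2\ge\sum_{k=i}^{j-1}r_k^2$. Thus the weights $r_k/A$ satisfy (5.3).

*Case (iii): $n=2$.* Replacing $r_k$ by $r_k+1/k$, we may assume that $r_k\ge1/k$. For $J\ge1$ put
$$\lambda_J=r_{4^{J-1}},\qquad v_J=4^J\lambda_J^2,\qquad T_J=\Big(\sum_{l\ge J}v_l\Big)^{1/2}.$$
Then $\lambda_J\le v_J$. Condition $(S_2)$ and monotonicity give $\sum J^2v_J<\infty$, and hence $\sum T_J^2=\sum Jv_J<\infty$.

The set $\lambda_JZ_J$ lies in a square of side $J\sqrt{v_J}/2$. Surround this square by a margin of width $T_J$. The enlarged squares have finite total area, so they can be translated to have disjoint interiors inside a bounded set, of diameter $R$ say. To do this, round their sides up to powers of two and insert them, in order of nonincreasing size, as dyadic subsquares of a sufficiently large square.

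List the translated sets $\lambda_JZ_J$ in the order $J=1,2,\dots$, and give weight $\lambda_J$ to each point of the $J$th set. Such a point has index $k\ge4^{J-1}$, so its weight is at least $r_k$.

For two points of the same set, the left side of (5.3) is at most $20\|z_i-z_j\|^2$ by (5.6). If $z_i$ belongs to the $J$th set and $z_j$ to a later one, then by (5.5) it is at most
$$\sum_{l\ge J}(5v_l+R\lambda_l)\le(5+R)T_J^2\le(5+R)\|z_i-z_j\|^2 .$$
Dividing all weights by $20+R$ gives the required chain. □

**Theorem 5.3.** *There is $c_0>0$, depending only on $\sigma$, with the following property. Fix $n$, $L$, $D$ and the parameters of Algorithm 2.1. For every sufficiently small $\varepsilon>0$, there are $(f,x_1)\in\mathcal F_n(L,D)$ and a run such that*
$$\|g_k\|\ge\varepsilon\quad\text{for all }k\le c_0\,\varphi_n(LD/\varepsilon).$$

*Proof.* For every $P\ge2$ there is a chain of $P$ points with unit weights and diameter at most $A_1\psi_n(P)$, where $A_1$ is an absolute constant:

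- for $n=1$, take $z_k=k$;
- for $n=2$, take the first $P$ points of $20Z_J$ with $J=\lceil\log_4P\rceil$, and use (5.6);
- for $n\ge3$, take $z_k=A\sqrt P\,\Gamma(k/P)$, and use (5.2).

Put $t=LD/\varepsilon$ and $P=\lceil c_0\varphi_n(t)\rceil$. If $c_0$ is small enough in terms of $\sigma$, then for all large $t$ we have $P\ge2$ and
$$\psi_n(P)\le\frac{\sigma t}{3600A_1}.\tag{5.7}$$
Scale the chain by $450\varepsilon/(\sigma L)$, apply Lemma 5.1, and multiply the resulting function by $L/450$. By (5.7), the problem belongs to $\mathcal F_n(L,D)$.

The first $2P-2\ge P$ gradient norms lie in $[\varepsilon,\varepsilon/\sigma]$, and the next gradient is zero. If $\varepsilon\le\sigma\sqrt{\varepsilon_1/2}$, the sequence is a run of Algorithm 2.1. □

## 6 Conclusions

For the safeguarded AMDL method, a bounded level set suffices for $\liminf\|g_k\|=0$. With a Lipschitz gradient, condition $(S_n)$ describes exactly how slowly the smallest gradient norm can decrease. The worst-case iteration count has order $\varepsilon^{-1}$ on the line, $\varepsilon^{-2}/\log^2(1/\varepsilon)$ in the plane, and $\varepsilon^{-2}$ in every higher dimension. The same statements hold for steepest descent with Wolfe steps.

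These results concern a fixed threshold $\varepsilon_1>0$. Our constant $C'$ grows without bound as $\varepsilon_1\to0$, and we make no claim for $\varepsilon_1=0$. The lower bounds allow any Wolfe steplengths, so a particular line search may do better.
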